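# A Short Proof of the Strong Approximation of the Empirical Precision-Recall Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon & Vayatis (2009) state that the empirical Precision-Recall (PR) curve is uniformly consistent, and that its fluctuations lie within $n^{-1/2}$ of a Gaussian process, up to logarithmic factors. We give a direct proof from the one-dimensional Komlós-Major-Tusnády inequalities and two elementary lemmas. It uses neither a limit theorem for ROC curves nor the theory of general quantile processes. Consistency is obtained with no smoothness assumption. The approximation is false as originally printed, and we prove it with the optimal remainder $O(\log n/\sqrt n)$ when the false positive rate has a Lipschitz slope. This implies each of the original rates that can hold. Counterexamples show why the corrections are needed.

## 1. Introduction

The PR curve describes how well a scoring function separates a rare class from a common one. Since it is computed from data, its use requires some control of the estimation error. The basic result is Theorem 1 of (Clémençon & Vayatis, 2009), hereafter CV, which is quoted for instance in (Hughes-Oliver, 2018) and (Jiang, 2026). The only proof we know of is the original one. It applies a Taylor expansion to the ROC approximation of (Hsieh & Turnbull, 1996), which rests on the strong approximation of empirical and general quantile processes (Csörgő & Révész, 1981). That theory brings with it a condition on the density of the scores and three different rates. For the underlying two-sample process, see also (Aly et al., 1987), (Beirlant & Deheuvels, 1990) and, for weak convergence in $L^1$, (Beare & Kaji, 2026).

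Our aim is to remove these intermediate layers. The empirical curve depends only on ranks, so it is an explicit function of a binomial variable and two uniform samples. Each of the three has a classical Gaussian coupling. One difficulty remains: a Brownian bridge is evaluated at random times, and moving these times by $n^{-1/2}$ moves the bridge by about $n^{-1/4}$. We avoid this loss by passing to another bridge with the same Haar coefficients. This device comes from Lemma 2.4 of (Merlevède & Rio, 2015), where the random times are given by a Poisson process, see also (Bashtova & Shashkin, 2020). Here it takes the form of a single variance inequality, valid for any two grids.

Section 2 fixes the notation and lists the tools. Section 3 states the theorem, and Section 4 shows which parts of the original statement cannot be kept. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The bipartite setting

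The scoring function $s$ is fixed and omitted from the notation. The sample $\mathcal D_n=\{(Z_i,Y_i)\}_{i\le n}$ consists of independent copies of a score $Z=s(X)$ and a label $Y\in\{-1,+1\}$, with $p=1-q=\mathbb P\{Y=+1\}\in(0,1)$. As in CV, the distributions $G$ and $H$ of $Z$ given $Y=+1$ and $Y=-1$ are continuous and equivalent. Their empirical cdfs are $\widehat G$ and $\widehat H$, and $m$ is the number of positive labels. We fix $\epsilon\in(0,1/2)$ and write $\|\cdot\|_\epsilon$ for the sup norm over $[\epsilon,1-\epsilon]$.

### 2.2. True and empirical PR curves

The false positive rate at recall $\beta$ is $\alpha(\beta)=1-H(G^{-1}(1-\beta))$, and its estimate is $\widehat\alpha(\beta)=1-\widehat H(\widehat G^{-1}(1-\beta))$. The two PR curves are

$$\mathrm{PR}(\beta)=\Phi_\beta(p,\alpha(\beta)),\qquad \widehat{\mathrm{PR}}(\beta)=\Phi_\beta\Big(\frac mn,\widehat\alpha(\beta)\Big),\qquad \Phi_\beta(u,v)=\frac{\beta u}{\beta u+(1-u)v},\tag{1}$$

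with any convention when $m\in\{0,n\}$. We set $R_n=\sqrt n(\widehat{\mathrm{PR}}-\mathrm{PR})$.

**Reduction to uniform samples.** The variable $V=1-G(Z)$ is uniform in the positive class and has cdf $\alpha$ in the negative class. As $G$ and $H$ are equivalent, $\alpha$ is a continuous increasing bijection of $[0,1]$. Let $U_1<\dots<U_m$ be the ordered values of $V$ among the positives, and let $F$ be the empirical cdf of $\alpha(V)$ among the negatives. Given $m$, these come from two independent uniform samples. Ties have probability zero, so

$$\widehat\alpha(\beta)=F\big(\alpha(U_{k(\beta)})\big),\qquad k(\beta)=\lfloor m\beta\rfloor+1.\tag{2}$$

Put $N=m+1$, $U_0=0$, $U_N=1$, $u_k=k/N$ and $\eta=\max_k|U_k-u_k|$. Then

$$|u_{k(\beta)}-\beta|\le 1/N,\qquad \eta\le\|\widehat G-G\|_\infty+1/m.\tag{3}$$

### 2.3. Classical tools

We use two inequalities of (Komlós et al., 1975; 1976). In both, $N\ge2$ is arbitrary and $C$ does not depend on $N$.

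**(K1)** Let $S_k$ be the partial sums of i.i.d. real variables with mean $\mu$, variance $\sigma^2$ and a moment generating function finite near $0$. They can be coupled with a standard Brownian motion $\mathcal W$ so that
$$\mathbb P\Big\{\max_{k\le N}|S_k-k\mu-\sigma\mathcal W(k)|>C\log N\Big\}\le CN^{-2}.$$

**(K2)** The empirical cdf $F$ of $N$ independent uniform variables can be coupled with a Brownian bridge $B$ so that
$$\mathbb P\Big\{\sup_{x\in[0,1]}|N(F(x)-x)-\sqrt N B(x)|>C\log N\Big\}\le CN^{-2}.$$

For part (iii) of the theorem only, we also use the law of the iterated logarithm of (Chung, 1949). Along an i.i.d. sequence with continuous cdf, the empirical cdf of the first $N$ terms has uniform error $O(\sqrt{\log\log N/N})$ a.s.

## 3. Consistency and Gaussian approximation

Call $(W,B_1,B_2)$ a *Gaussian triple* if $W$ is standard normal, $B_1$ and $B_2$ are Brownian bridges, and the three are independent. The associated process is

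$$\Gamma(\beta)=\frac{\mathrm{PR}(\beta)^2}{\beta}\Big\{c_0\,\alpha(\beta)W+c_1\,\alpha'(\beta)B_1(\beta)+c_2\,B_2(\alpha(\beta))\Big\},\tag{4}$$

where $c_0=\sqrt q/p^{3/2}$, $c_1=q/p^{3/2}$ and $c_2=\sqrt q/p$. In terms of the class densities $g$ and $h$, we have $\alpha'(\beta)=(h/g)(G^{-1}(1-\beta))$. This is the process of CV with two misprints corrected: they have $G$ for $G^{-1}$ in the slope, and $p^2$ for $p^{3/2}$ in $c_0$.

The approximation requires one assumption.

**L** The function $\alpha$ has a Lipschitz derivative on a neighborhood of $[\epsilon,1-\epsilon]$.

It holds, for example, if $g$ and $h$ are $C^1$ and $g>0$ on a neighborhood of $[G^{-1}(\epsilon),G^{-1}(1-\epsilon)]$. The slope is allowed to vanish.

**Theorem 1** *(Consistency and strong approximation)*

*(i) With no smoothness assumption, $\|\widehat{\mathrm{PR}}-\mathrm{PR}\|_\epsilon\to0$ a.s.*

*(ii) Under **L**, a Gaussian triple and a version of each $\mathcal D_n$ can be defined on one probability space so that*
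$$\|R_n-\Gamma\|_\epsilon=O\Big(\frac{\log n}{\sqrt n}\Big)\quad a.s.$$

*(iii) Under **L**, let the $\mathcal D_n$ be the initial segments of a given i.i.d. sequence. On an extension of the probability space, there is a Gaussian triple for each $n$, with associated process $\Gamma^{(n)}$, such that*
$$\|R_n-\Gamma^{(n)}\|_\epsilon=O\Big(\frac{\log n\,\sqrt{\log\log n}}{\sqrt n}\Big)\quad a.s.$$

Part (ii) has the form stated by CV, with a single $W$ and two independent (here constant) sequences of bridges.

**Remark 1** (ON ASYMPTOTIC NORMALITY) If only the weak convergence of $R_n$ to $\Gamma$ is wanted, both lemmas of the Appendix can be skipped. Take $B_2=B$ in Step 1 and replace Step 2 by the uniform continuity of $B$. Continuity of $\alpha'$ near $[\epsilon,1-\epsilon]$ then suffices to make the remainder in Step 3 tend to zero in probability.

## 4. Comparison with the original statement

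CV assume that $\alpha'$ is bounded on $[\epsilon,1-\epsilon]$ (their $\mathbf H_1$). They also assume that $g$ is differentiable and that, on $(\epsilon,1-\epsilon)$, $g\circ G^{-1}$ is positive with logarithmic derivative at most $\gamma$ (their $\mathbf H_2$). Their remainder is $o(r_n)$, where

$$r_n=\frac{(\log\log n)^{\rho_1}(\log n)^{\rho_2}}{\sqrt n},\qquad(\rho_1,\rho_2)=\begin{cases}(0,1)&\text{if }\gamma<1,\\(0,2)&\text{if }\gamma=1,\\(\gamma,\gamma-1+\varepsilon),\ \varepsilon>0,&\text{if }\gamma>1.\end{cases}\tag{5}$$

The next result, which plays no part in the proof of Theorem 1, shows that this statement has to be corrected.

**Proposition 2** *(Counterexamples) For every $\gamma>0$, each of the following holds for a model satisfying $\mathbf H_1$-$\mathbf H_2$, however the samples are coupled with Gaussian triples.*

*(a) For $H=G$, there is $c>0$ such that $\mathbb P\{\|R_n-\Gamma^{(n)}\|_\epsilon\ge c\log n/\sqrt n\}\to1$.*

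*(b) For $H=G$, if the $\mathcal D_n$ are initial segments of one sequence and $W$ does not depend on $n$, then $\|R_n-\Gamma^{(n)}\|_\epsilon$ does not tend to $0$ in probability.*

*(c) For a slope with one jump, at any prescribed point of $[\epsilon,1-\epsilon]$, $\|R_n-\Gamma^{(n)}\|_\epsilon$ does not tend to $0$ in probability.*

*(d) For each $\theta\in(0,1)$, there is a $\theta$-Hölder slope for which $n^{\theta/2}\|R_n-\Gamma^{(n)}\|_\epsilon$ does not tend to $0$ in probability.*

**Remark 2** (ON THE RATES) If $\gamma=1$, or if $\gamma>1$ and $\rho_2\ge1$, both remainders in Theorem 1 are $o(r_n)$. In all other cases $r_n=O(\log n/\sqrt n)$, and (a) rules out a remainder $o(r_n)$. Theorem 1 therefore gives every rate in (5) that can hold, and the rate in (ii) is optimal.

**Remark 3** (ON THE HYPOTHESES) By (c), $\mathbf H_1$-$\mathbf H_2$ do not even imply convergence in law to $\Gamma$, and regularity is needed across the endpoints as well. By (d), no Hölder exponent below $1$ can replace the Lipschitz condition in **L**. In exchange, $\mathbf H_2$ is dropped. By (b), a single $W$ is possible only if each sample may be replaced by a version, which is why (ii) and (iii) are stated separately.

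## 5. Conclusion

Once written in terms of ranks, the empirical PR curve is consistent by the Glivenko-Cantelli theorem. Its Gaussian approximation follows from one-sample couplings, a change of grid and Taylor's formula. The argument involves no case distinction on $\gamma$ and reaches the optimal rate. The bootstrap result of CV (their Theorem 2) is not examined here.

## Appendix - Technical Proofs

**Proof of Theorem 1 (i).** By (2),
$$|\widehat\alpha(\beta)-\alpha(\beta)|\le\sup_{x\in[0,1]}|F(x)-x|+|\alpha(U_{k(\beta)})-\alpha(\beta)|.$$
Almost surely $m/n\to p$. Both terms then tend to $0$ uniformly in $\beta$, by the Glivenko-Cantelli theorem, (3) and the uniform continuity of $\alpha$. For $\beta\ge\epsilon$, $u\ge p/2$ and $v\in[0,1]$, the denominator of $\Phi_\beta(u,v)$ is at least $\epsilon p/2$. The first and second derivatives of $\Phi_\beta$ are thus uniformly bounded there, and (i) follows from (1). □

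**Proof of Theorem 1 (ii) and (iii).** A *grid* is a sequence $0=t_0<\dots<t_N=1$. For an interval of integers $J=\{i+1,\dots,j\}$ and any sequence $t$, write $t(J)=t_j-t_i$.

Split $\{1,\dots,N\}$ into two intervals whose sizes differ by at most one, and repeat until only singletons remain. Call all the intervals obtained, including the first, *blocks*. For a given $k$, let $\{k\}=I_0\subset I_1\subset\dots\subset I_d$ be the blocks containing $k$. Set $J_0=I_0$ and $J_j=I_j\setminus I_{j-1}$. The blocks $J_0,\dots,J_d$ form a partition $\Pi_k$ of $\{1,\dots,N\}$ with at most $2+\log_2N$ members. For two grids, define
$$D_k(t,t')^2=\sum_{J\in\Pi_k}\Big(\sqrt{t(J)}-\sqrt{t'(J)}\Big)^2.$$

**Lemma 3** *(Change of grid) For any grids $t$ and $t'$, there are Brownian bridges $B$ and $B'$ such that each $B(t_k)-B'(t'_k)$ is centered Gaussian with standard deviation at most $7D_k(t,t')$.*

Proof of the lemma. Give the point $i$ the mass $t_i-t_{i-1}$. To a block $I$ with halves $I^-$ and $I^+$, attach the Haar function
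$$\psi_I=\sqrt{\frac{t(I^-)t(I^+)}{t(I)}}\left(\frac{\mathbf 1_{I^-}}{t(I^-)}-\frac{\mathbf 1_{I^+}}{t(I^+)}\right).$$
Together with the constant $1$, these functions form an orthonormal basis. Let the $\xi_I$ be independent standard normal variables, and set
$$B(t_k)=\sum_I\langle\mathbf 1_{\{1,\dots,k\}},\psi_I\rangle\,\xi_I.$$
By Parseval's identity the covariance is $\min(t_k,t_l)-t_kt_l$. Interpolating with independent Brownian bridges between grid points therefore gives a Brownian bridge on $[0,1]$. Build $B'$ from $t'$ in the same way, *with the same $\xi_I$*. The construction is measurable in $(t,t')$.

Fix $k$. We must bound the Euclidean distance between the two vectors of Haar coefficients of $f=\mathbf 1_{\{1,\dots,k\}}$. This function is constant on every block not containing $k$. In particular it takes a value $f_j\in\{0,1\}$ on $J_j$. Put
$$w_j=t(J_j),\qquad M_j=w_0+\dots+w_j,\qquad \sigma_j^2=w_jM_{j-1}/M_j\le w_j,$$
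and write $\bar v_j=M_j^{-1}\sum_{i\le j}w_iv_i$ for any $v=(v_0,\dots,v_d)$. Up to signs that do not depend on the grid, the only coefficients of $f$ that can be nonzero are
$$b_j=\sigma_j(\bar f_{j-1}-f_j),\qquad 1\le j\le d.$$
For arbitrary positive masses, Bessel's inequality applied to $\sum_jv_j\mathbf 1_{J_j}$ reads
$$\sum_{j\ge1}\sigma_j^2(\bar v_{j-1}-v_j)^2\le\sum_{j\ge0}w_jv_j^2.\tag{6}$$

Now move each $\sqrt{w_j}$ from $\sqrt{t(J_j)}$ to $\sqrt{t'(J_j)}$ at constant speed in unit time. With dots for time derivatives, let $e_j=\dot w_j/w_j$ and $v_j=|e_j|$. Then $\sum_jw_jv_j^2=4D_k(t,t')^2$ at all times, and
$$\dot\sigma_j=\frac{\sigma_j}2(e_j+\bar e_{j-1}-\bar e_j),\qquad \dot{\bar f}_{j-1}=\frac1{M_{j-1}}\sum_{i<j}w_ie_i(f_i-\bar f_{j-1}).$$
Since $\bar e_j$ lies between $e_j$ and $\bar e_{j-1}$, so does $e_j+\bar e_{j-1}-\bar e_j$. As $0\le f\le1$, we get
$$|\dot b_j|\le\tfrac12\sigma_j(v_j+\bar v_{j-1})+\sigma_j\bar v_{j-1}=2\sigma_jv_j+\tfrac32\sigma_j(\bar v_{j-1}-v_j).$$
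By (6) and $\sigma_j^2\le w_j$, the Euclidean norm of $\dot b$ is at most $(2+\frac32)\cdot2D_k(t,t')$. Integrating over time proves the lemma. □

**Lemma 4** *(The two grids are close) Suppose that $\alpha'$ is bounded by $L$ and $L$-Lipschitz on $[0,1]$. Let $t_k=\alpha(U_k)$ and $t'_k=\alpha(u_k)$. Given $N\ge2$, with probability at least $1-N^{-2}$,*
$$\max_kD_k(t,t')^2\le C_L\,(\eta^2+1/N)\log N.$$

Proof of the lemma. Write $a=\alpha'$ and $y=x+r^2$. Consider $\varphi(x,r)=\sqrt{\alpha(y)-\alpha(x)}$ on the convex set $\{x\ge0,\ r>0,\ y\le1\}$. Since $|(a^2)'|\le2La$ a.e., the oscillation of $a^2$ on $[x,y]$ is at most $2L\varphi^2$. Using $(a(y)-a(x))^2\le|a(y)^2-a(x)^2|$, we obtain a variant of the square-root inequality of (Glaeser, 1963):
$$(\partial_x\varphi)^2=\frac{(a(y)-a(x))^2}{4\varphi^2}\le\frac L2,\qquad(\partial_r\varphi)^2=\frac{r^2a(y)^2}{\varphi^2}\le\frac{\int_x^ya^2+2Lr^2\varphi^2}{\varphi^2}\le3L.$$
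For $J=\{i+1,\dots,j\}$, we have $\sqrt{t(J)}=\varphi(U_i,\sqrt{U(J)})$ and $\sqrt{t'(J)}=\varphi(u_i,\sqrt{u(J)})$. Hence
$$D_k(t,t')^2\le4L\big\{(2+\log_2N)\,\eta^2+D_k(U,u)^2\big\}.$$

Represent $U_k$ as $S_k/S_N$, where $S_k$ is a sum of $k$ independent standard exponential variables. Normalizing a vector at most doubles its distance to a given unit vector. Applied to $(\sqrt{S(J)/N})_{J\in\Pi_k}$, this gives
$$D_k(U,u)^2\le\frac4N\sum_{J\in\Pi_k}X_J,\qquad X_J=\Big(\sqrt{S(J)}-\sqrt{|J|}\Big)^2.$$
The Chernoff exponent of the exponential law is $z-1-\log z\ge(\sqrt z-1)^2$. Thus $\mathbb P\{X_J>x\}\le2e^{-x}$, and so $\mathbb Ee^{X_J/2}\le3$. The $X_J$ in one partition are independent, whence
$$\mathbb P\Big\{\max_k\sum_{J\in\Pi_k}X_J>x\Big\}\le N\,3^{2+\log_2N}e^{-x/2}.$$
Take for $x$ a large enough multiple of $\log N$. □

We now fix $n$. The notation $X=\widetilde O(b)$ means that $|X|\le Cb$, simultaneously for all values of the arguments, outside an event of probability at most $Cn^{-2}$. The constant $C$ depends only on $p$, $\epsilon$ and $\alpha$. By the reflection principle and a union bound, a Brownian bridge is $\widetilde O(\sqrt{\log n})$, and its increments over distances $O(1/n)$ are $\widetilde O(\sqrt{\log n/n})$.

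*Step 1: the couplings.* We construct $m$, $U$ and $F$ in turn. On the exponentially unlikely event that a class has fewer than two members, the bridges are simply drawn independently.

First, (K1) applied to the labels gives a standard normal $W$ with
$$m/n-p=\sqrt{pq/n}\;W+\widetilde O(\log n/n).\tag{7}$$
In particular $N=np+\widetilde O(\sqrt{n\log n})$ and $n-m=nq+\widetilde O(\sqrt{n\log n})$.

Next, given $(m,W)$, write $U_k=S_k/S_N$ and apply (K1) to the exponential sums, as in (Csörgő & Révész, 1981). With the bridge $B_1(x)=(\mathcal W(Nx)-x\mathcal W(N))/\sqrt N$,
$$S_N(U_k-u_k)=S_k-u_kS_N=\sqrt N B_1(u_k)+\widetilde O(\log n).$$
Since $S_N=np+\widetilde O(\sqrt{n\log n})$, this and (3) give
$$U_{k(\beta)}-\beta=\frac{B_1(\beta)}{\sqrt{np}}+\widetilde O\Big(\frac{\log n}n\Big),\qquad \sqrt n\,\eta=\widetilde O(1+\|B_1\|_\infty).\tag{8}$$

Choose $\epsilon'\in(0,\epsilon)$ such that $\alpha'$ is Lipschitz on $[\epsilon',1-\epsilon']$. By (8), outside an event of probability $O(n^{-2})$, formula (2) involves $\alpha$ only on this interval when $\beta\in[\epsilon,1-\epsilon]$. As $0<\alpha(\epsilon')<\alpha(1-\epsilon')<1$, we may alter $\alpha$ elsewhere so that it is an increasing bijection of $[0,1]$ with a Lipschitz derivative. We do so from now on.

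Finally, given everything constructed so far, draw $(B,B_2)$ from Lemma 3 for the grids $\alpha(U_k)$ and $\alpha(u_k)$. Then draw $F$ from its conditional law given $B$ in (K2), with sample size $n-m$. This yields
$$F(x)=x+\frac{B(x)}{\sqrt{nq}}+\widetilde O\Big(\frac{\log n}n\Big).\tag{9}$$

Given $(m,W)$, the process $B_1$ is a Brownian bridge. Given $(m,W,U,B_1)$, each of $B$ and $B_2$ is a Brownian bridge. Hence $(W,B_1,B_2)$ is a Gaussian triple, and $(m,U,F)$ has the law described in Section 2.2. We draw $\mathcal D_n$ from its conditional law given $(m,U,F)$.

*Step 2: the change of grid.* Condition on $(m,U)$ and apply the Gaussian tail bound to the $N$ differences of Lemma 3. By Lemma 4,
$$\max_k|B(\alpha(U_k))-B_2(\alpha(u_k))|=\widetilde O(\delta_n),\qquad\delta_n=(1+\sqrt n\,\eta)\frac{\log n}{\sqrt n}.$$
By (3) and the bound on the increments of $B_2$, it follows that
$$B(\alpha(U_{k(\beta)}))=B_2(\alpha(\beta))+\widetilde O(\delta_n).\tag{10}$$

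*Step 3: Taylor's formula.* By (8), $(U_{k(\beta)}-\beta)^2=\widetilde O(\log n/n)$. Since $\alpha'$ is Lipschitz,
$$\alpha(U_{k(\beta)})-\alpha(\beta)=\frac{\alpha'(\beta)B_1(\beta)}{\sqrt{np}}+\widetilde O\Big(\frac{\log n}n\Big).$$
Inserting this, (9) and (10) in (2), we find
$$\sqrt n\,(\widehat\alpha-\alpha)=\frac{\alpha'B_1}{\sqrt p}+\frac{B_2\circ\alpha}{\sqrt q}+\widetilde O(\delta_n).\tag{11}$$
As in CV, we now expand $\Phi_\beta$. Both $m/n-p$ and $\widehat\alpha-\alpha$ are $\widetilde O(\sqrt{\log n/n})$, and the second derivatives of $\Phi_\beta$ are bounded. Therefore
$$R_n=\frac{\mathrm{PR}^2}{\beta}\Big\{\frac{\alpha}{p^2}\sqrt n\Big(\frac mn-p\Big)-\frac qp\sqrt n\,(\widehat\alpha-\alpha)\Big\}+\widetilde O\Big(\frac{\log n}{\sqrt n}\Big).\tag{12}$$
Substitute (7) and (11), and change the signs of both bridges. Bounding $\eta$ by (3) or by (8), we conclude that
$$\|R_n-\Gamma\|_\epsilon=\widetilde O\left(\Big(1+\min\big\{\|B_1\|_\infty,\ \sqrt n\|\widehat G-G\|_\infty\big\}\Big)\frac{\log n}{\sqrt n}\right).\tag{13}$$

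*Step 4: almost sure bounds.* For each $n$, we have built a joint law for $\mathcal D_n$ and a Gaussian triple. The exceptional probabilities in (13) are summable. By the Borel-Cantelli lemma, the bound in (13) holds a.s. for all large $n$ on any space carrying these joint laws.

For (ii), take one triple and draw each $\mathcal D_n$ from its conditional law given that triple. Then $\|B_1\|_\infty$ is finite and does not depend on $n$. For (iii), take the given data and draw the $n$-th triple from its conditional law given $\mathcal D_n$. Then $\sqrt n\|\widehat G-G\|_\infty=O(\sqrt{\log\log n})$ a.s. by Chung's law. □

**Proof of Proposition 2.** Take $g$ smooth, positive, and constant between its quantiles of orders $\epsilon/2$ and $1-\epsilon/2$. Then $\mathbf H_2$ holds for every $\gamma>0$. Any bounded positive density $a$ on $[0,1]$ is obtained as the slope $\alpha'$ by setting $h=g\cdot a(1-G)$, and $\mathbf H_1$ then holds.

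The estimates (7)-(9) do not involve $\alpha$. We use them with $B$ a bridge independent of $(m,W,U,B_1)$. The expansion (12) requires only that $\alpha$ be Lipschitz.

(a) We use the long-run argument of (Erdős & Rényi, 1970). When $H=G$, the labels sorted by decreasing score are i.i.d. Fix $\epsilon''\in(\epsilon,1/2)$ and cut the ranks between $n\epsilon''$ and $n(1-\epsilon'')$ into disjoint stretches of length $\ell=\lfloor\log n/(2\log(1/q))\rfloor$. Their number is of order $n/\log n$, and each is entirely negative with probability $q^\ell\ge n^{-1/2}$.

With probability tending to one, some stretch is therefore entirely negative and, by the law of large numbers, the number $k$ of positives preceding it satisfies $k/m\in(\epsilon,1-\epsilon)$. At $\beta=k/m$, the function $\widehat\alpha$ jumps by at least $\ell/n$. Since $|\partial_v\Phi_\beta|\ge\epsilon u(1-u)$, the process $R_n$ jumps by at least $2c\log n/\sqrt n$ for some $c>0$. As $\Gamma^{(n)}$ is continuous, (a) follows.

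(b) Let $F_+$ be the empirical cdf of $U_1,\dots,U_m$. When $H=G$, (2) gives
$$\widehat\alpha(\tfrac12)-\tfrac12=(F-F_+)(U_{k(1/2)})+O(1/m)=(F-F_+)(\tfrac12)+o_{\mathbb P}(n^{-1/2}),$$
by the asymptotic equicontinuity of uniform empirical processes. By (12), $R_n(1/2)$ is then a normalized sum of centered bounded i.i.d. variables, up to $o_{\mathbb P}(1)$. Such a sum is asymptotically independent of any fixed random variable (Rényi, 1958), in particular of $W$. But $(\Gamma^{(n)}(1/2),W)$ has a fixed Gaussian law with nonzero covariance. Hence $R_n(1/2)-\Gamma^{(n)}(1/2)$ cannot tend to $0$ in probability.

(c) Let the slope take distinct positive values $a_-$ and $a_+$ to the left and right of $\beta_0$. By (8), $\sqrt n(\alpha(U_{k(\beta_0)})-\alpha(\beta_0))$ converges in law to $a_+\max(\zeta,0)+a_-\min(\zeta,0)$, where $\zeta=B_1(\beta_0)/\sqrt p$. This variable has nonzero mean. By (7) and (9), the other contributions to (12) converge jointly with it to centered normal variables. The limit law of $R_n(\beta_0)$ is thus not centered, whereas $\Gamma^{(n)}(\beta_0)$ has a fixed centered law.

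(d) Choose $\lambda_j\in2\pi\mathbb N$ growing so fast that $\sum_j\lambda_j^{-\theta}<1$, $\sum_{i<j}\lambda_i\le\log\lambda_j$ and $\sum_{i>j}\lambda_i^{-\theta}\le1/\lambda_j$. The function
$$\alpha(\beta)=\beta+\sum_j\lambda_j^{-1-\theta}\sin(\lambda_j\beta)$$
has a positive slope, which is a lacunary series of Hölder class $\theta$. Let $j\to\infty$, with $\lambda=\lambda_j$ and $n=\lceil\lambda^2/p\rceil$. The function $a_0(\beta)=1+\sum_{i<j}\lambda_i^{-\theta}\cos(\lambda_i\beta)$ is bounded by $2$ and is $(\log\lambda)$-Lipschitz.

In $\alpha(U_{k(\beta)})-\alpha(\beta)$, linearize the terms $i<j$, keep the term $j$ and bound the terms $i>j$. With $\kappa=\mathrm{PR}^2/\beta$, formulas (7)-(9), (12) and (4) give, uniformly up to $o_{\mathbb P}(\lambda^{-\theta})$,
$$R_n/\kappa=c_0\alpha W-c_1a_0B_1-c_2B(\alpha(U_{k(\beta)}))-c_1\lambda^{-\theta}\{\sin(\lambda\beta+B_1)-\sin(\lambda\beta)\},$$
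$$\Gamma/\kappa=c_0\alpha W+c_1a_0B_1+c_2B_2\circ\alpha+c_1\lambda^{-\theta}\cos(\lambda\beta)B_1.$$

Apply the functional $Tf=\lambda^\theta\int_\epsilon^{1-\epsilon}f(\beta)\sin(\lambda\beta)\,d\beta$. If $\tau$ is nondecreasing with values in $[0,1]$, and the integral of $\phi$ over every interval is at most $\delta$ in absolute value, then
$$\operatorname{Var}\int\phi\cdot(B\circ\tau)\le\int_0^1\Big(\int_{\{\tau>x\}}\phi\Big)^2dx\le\delta^2.$$
For $\phi$ equal to $\sin(\lambda\beta)$, $a_0\sin(\lambda\beta)$ or $\alpha\sin(\lambda\beta)$, integration by parts gives $\delta=O(\log\lambda/\lambda)$. Conditioning on $U$ where needed, we see that $T$ sends the first three terms of each expansion to $0$ in probability.

The Riemann-Lebesgue lemma handles the last terms. It shows that $T(\Gamma/\kappa)\to0$ in probability, while $T(R_n/\kappa)$ converges in law to $\frac{c_1}2\int_\epsilon^{1-\epsilon}(1-\cos B_1)$, which is a.s. positive. Both facts concern marginal laws only. Since $|T(f/\kappa)|\le Cn^{\theta/2}\|f\|_\epsilon$, (d) follows for every coupling. □
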